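# Facets of the clique partitioning polytope from triangle-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_n$ be the clique partitioning polytope of the complete graph $K_n$. Given a graph $H\subseteq K_n$, put coefficient $+1$ on its edges and $-1$ on its pairs of nodes at distance two, and take its matching number as right-hand side. Grötschel and Wakabayashi determined when this inequality defines a facet of $\mathcal P_n$ for two kinds of graphs, complete bipartite graphs and cycles. We prove that it is valid for every triangle-free graph. For every connected triangle-free graph with at least three nodes, we give necessary and sufficient conditions for a facet, and these can be tested in polynomial time. For bipartite graphs we introduce a second inequality and characterize its facets under a colouring hypothesis. This second class contains the 2-chorded path and even wheel facets.

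*Key words:* Polyhedral combinatorics, clique partitioning, matchings, factor-critical graphs.

## 1. Introduction and notation

The 2-partition inequalities and the 2-chorded cycle inequalities of Grötschel and Wakabayashi [6] are two cases of one inequality, which is valid for any triangle-free graph. Our main result, Theorem 5.1, decides for every connected triangle-free graph with at least three nodes whether this inequality defines a facet. Section 2 recalls the problem and the earlier work, and Section 3 collects three elementary facts about the polytope. Section 4 treats a related inequality for bipartite graphs. The main theorem and its consequences are in Section 5, and Section 6 says what remains open.

Graphs are simple. Let $H=(V,E)$ be a graph. We write $N(v)$ for the set of neighbours of a node $v$, and $N(X)$ for the union of the sets $N(v)$, $v\in X$. A pair of nodes is a *2-chord* of $H$ if its distance in $H$ is exactly two, and it is *remote* if its distance is at least three. The size of a maximum matching is $\nu(H)$.

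For $k\in\{1,3\}$, the graph $H$ is *$k$-factor-critical* if it has more than $k$ nodes and the deletion of any $k$ nodes leaves a graph with a perfect matching. For $k=1$ we say *factor-critical*. A 3-factor-critical graph is factor-critical. A factor-critical graph is connected and not bipartite, and its degrees are at least two.

A bipartite graph with sides $S$ and $T$ has *surplus two* if $|N(X)|\ge |X|+2$ for every nonempty $X\subseteq S$. By Hall's theorem, if $|T|\ge2$, this holds if and only if $S$ can be matched into $T\setminus Y$ for every two-element set $Y\subseteq T$.

Let $K_n=(V_n,E_n)$ and $b\in\mathbb R^{E_n}$. For $F\subseteq E_n$ put $b(F):=\sum_{e\in F}b_e$. For disjoint node sets $P$ and $Q$, let $b[P]$ be the sum of $b$ over the pairs inside $P$, and let $b[P:Q]$ be its sum over the pairs between $P$ and $Q$. The *$b$-weight* of a partition $\Pi$ of a node set is $b[\Pi]:=\sum_{C\in\Pi}b[C]$.

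## 2. The clique partitioning problem

Given weights $w\in\mathbb R^{E_n}$, the clique partitioning problem asks for a partition $\Pi$ of $V_n$ that minimizes $w[\Pi]$. The incidence vector of $\Pi$ has entry 1 on the pairs that lie in a common class and 0 elsewhere. The polytope $\mathcal P_n$ is the convex hull of these vectors.

Four classes of facets were found in [6]. The 2-partition inequality of a complete bipartite graph defines a facet exactly when the two sides differ in size [6, Theorem 4.1]. The 2-chorded cycle inequality of a cycle of length at least five defines a facet exactly when the length is odd [6, Theorem 5.1]. The other two classes come from 2-chorded paths of even length and from 2-chorded even wheels [6, Theorems 5.2 and 5.3].

These classes have been extended in several ways.

- Grötschel and Wakabayashi [7] composed facets and generalized the 2-partition inequalities, and Deza, Grötschel and Laurent [4] found the clique-web facets.
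- Oosten, Rutten and Spieksma [12] gave further generalizations and determined all facets with right-hand side 1 or 2.
- Letchford and Sørensen [9] studied a generalization of the 2-chorded odd cycle inequalities and gave conditions for facets.
- Müller and Schulz [11] replaced the 2-chords of a cycle by $q$-chords. After a special case had been settled in [1], Irmai, Naumann and Andres [8] determined exactly which of these inequalities define facets.

The theorem of [8] keeps the cycle and varies the chord length. We keep the chord length two and replace the cycle by an arbitrary triangle-free graph. To our knowledge, neither validity nor a facet characterization was known in this generality.

Replacing the nodes of a cycle by node sets, and gluing 2-partition inequalities, are ideas that we attribute to [7, 9, 12]. We could not consult the full texts of those three papers, and we claim no priority for the special members of our classes that occur there. Our proofs compare tight partitions built from matchings, a method taken from [6].

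## 3. The clique partitioning polytope

Let $a^{\mathrm T}x\le\alpha$ be valid for $\mathcal P_n$, $n\ge3$. A partition $\Pi$ of $V_n$ is *tight* if $a[\Pi]=\alpha$. Define the linear space
$$L:=\{b\in\mathbb R^{E_n}\mid \text{all tight partitions have the same $b$-weight}\}.$$
It contains $a$.

**Lemma 3.1.** *Suppose that $a$ has at least two nonzero entries.*

(a) *The inequality defines a facet if and only if $L$ consists of the multiples of $a$.*

(b) *If it defines a facet, then any two nodes lie in a common class of some tight partition.*

(c) *Suppose that $a$ vanishes outside the pairs of a set $V$ of $k\ge3$ nodes. Then the inequality defines a facet of $\mathcal P_n$ if and only if it defines a facet of the polytope $\mathcal P_k$ on $V$.*

**Proof.** (a) The polytope contains the origin and the unit vectors, so it is full-dimensional. If the face is nonempty, its codimension is $\dim L$. If it is empty, then $L=\mathbb R^{E_n}$.

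(b) Otherwise $L$ contains a unit vector, contrary to (a).

(c) The "if" part is the zero-lifting theorem of [2, 3, 4]. For the converse, note that tight partitions of $V_n$ restrict to tight partitions of $V$. So any vector of the space $L$ for $\mathcal P_k$, extended by zeros, lies in the space $L$ for $\mathcal P_n$. Now apply (a). □

By (c), when an inequality comes from a graph $H=(V,E)$, we may and do assume in the proofs that $V=V_n$.

## 4. 2-Chorded bipartite inequalities

Let $H=(V,E)\subseteq K_n$ be bipartite with sides $S$ and $T$. Two nodes of $S$ *conflict* if they have at least two common neighbours. Let $\bar S$ be the set of conflicting pairs, and let $\bar T$ be the set of pairs in $T$ that have at least one common neighbour. The *2-chorded bipartite inequality* is
$$x(E)-x(\bar S)-x(\bar T)\le |S|. \tag{4.1}$$

For $X\subseteq S$, a pair $tt'$ in $T$ is *$X$-free* if $t$ and $t'$ have no common neighbour, or have a common neighbour that conflicts with no node of $X$. We consider three conditions.

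- **(B1)** The graph $(S,\bar S)$ is connected.
- **(B2)** If $s\in S$ and $t'\in T$ are not adjacent, then $tt'$ is $\{s\}$-free for some $t\in N(s)$.
- **(B3)** If $s,s'\in S$ have no common neighbour, then $tt'$ is $\{s,s'\}$-free for some $t\in N(s)$ and $t'\in N(s')$.

A *colouring* of a subset of $S$ assigns to each of its nodes a neighbour, so that conflicting nodes receive different neighbours. We call $H$ *flexible* if all nodes of $S$ have degree at least two and the following holds for every two-element set $Y\subseteq T$:

- if the nodes of $Y$ have no common neighbour, then $S$ has a colouring that avoids $Y$;
- if $s$ is a common neighbour of the nodes of $Y$, then $S\setminus\{s\}$ has a colouring that avoids $Y$.

A matching gives a colouring. Hence the graphs with surplus two are flexible, and so are the complete bipartite graphs with $|T|=|S|+1$.

**Theorem 4.1.** *Let $H\subseteq K_n$ be a connected bipartite graph with at least three nodes. Then (4.1) is valid for $\mathcal P_n$. If it defines a facet, then* (B1)–(B3) *hold. If $H$ is flexible, these conditions are also sufficient.*

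**Proof.** Let $a$ be the coefficient vector of (4.1).

(a) *Validity.* This part does not use connectivity. Fix $C\subseteq V$. For $s\in S\cap C$ put $A_s:=N(s)\cap C$ and $k_s:=|A_s|$. Let $r_s$ be one plus the number of nodes of $C$ that conflict with $s$. For a pair $e$ in $T\cap C$, let $m_e$ be the number of its common neighbours in $C$.

If $e\subseteq A_s$, then $m_e\le r_s$. With $s$ ranging over $S\cap C$, the number of pairs of $\bar T$ inside $C$ is therefore at least
$$\sum_s\sum_{e\subseteq A_s}\frac1{m_e}\ \ge\ \sum_s\frac{k_s(k_s-1)}{2r_s}.$$
The set $C$ also contains $\sum_sk_s$ edges of $H$ and $\sum_s(r_s-1)/2$ pairs of $\bar S$. It follows that
$$
\begin{aligned}
|S\cap C|-a[C]&\ge\sum_s\Big(1-k_s+\frac{r_s-1}{2}+\frac{k_s(k_s-1)}{2r_s}\Big)\\
&=\sum_s\frac{(k_s-r_s)(k_s-r_s-1)}{2r_s}\ \ge\ 0 .
\end{aligned}
$$
Summing over the classes of a partition gives (4.1).

(b) *Necessity.* If $C$ is a class of a tight partition, all these estimates hold with equality. This has three consequences.

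1. Every $s\in S\cap C$ has $k_s\ge r_s\ge1$.
2. Every pair of $\bar T$ inside $C$ has a common neighbour in $C$.
3. If $s,s'\in C$ conflict, then $A_s=A_{s'}$.

For the third, note that $k_s\ge r_s\ge2$ and that $m_e=r_s$ for every pair $e\subseteq A_s$. So $s'$ is adjacent to all of $A_s$, and the argument is symmetric.

Assume that (4.1) defines a facet. Let $s\in S$ and $t'\in T$ be nonadjacent. By Lemma 3.1(b) they lie in a class $C$ of a tight partition. Choose $t\in A_s$. If $tt'\in\bar T$, this pair has a common neighbour $s'\in C$. Since $t'\in A_{s'}\setminus A_s$, the node $s'$ does not conflict with $s$. This proves (B2).

For (B3), take such a class $C$ containing $s$ and $s'$, and choose $t\in A_s$ and $t'\in A_{s'}$. If $tt'\in\bar T$, it has a common neighbour $s''\in C$. The set $A_{s''}$ differs from both $A_s$ and $A_{s'}$, so $s''$ conflicts with neither node.

If (B1) fails, split $S$ into nonempty sets $S_1,S_2$ with no conflict between them. No pair of $\bar T$ has common neighbours in both sets. Thus (4.1) is the sum of the inequalities (4.1) for the subgraphs induced by $S_1\cup T$ and $S_2\cup T$. The coefficient vector of the first lies in $L$ and is not a multiple of $a$, a contradiction.

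(c) *Sufficiency.* Let $H$ be flexible, assume (B1)–(B3), and let $b\in L$.

**Claim.** Let $Y=\{t,t'\}\subseteq T$ and $X\subseteq S$. Suppose that $t,t'$ have no common neighbour, or that $X$ contains one. Then all partitions of $X\cup Y$ with $a$-weight $|X|$ have the same $b$-weight.

**Proof.** By flexibility, $S\setminus X$ has a colouring $\varphi$ that avoids $Y$. The sets $\{y\}\cup\varphi^{-1}(y)$, $y\in T\setminus Y$, partition the remaining nodes with $a$-weight $|S\setminus X|$. They complete each of the partitions in question to a tight one. This proves the Claim.

We apply the Claim in six steps, separating the classes of a partition by bars.

*Step 1.* Let $t,t'\in N(s)$ be distinct. Comparing $st\,|\,t'$, $st'\,|\,t$ and $stt'$ gives $b_{st}=b_{st'}=-b_{tt'}$. So there is a number $\lambda_s$ such that $b$ equals $\lambda_s$ on the edges at $s$ and $-\lambda_s$ on the pairs inside $N(s)$. Conflicting nodes share such a pair, so by (B1) all $\lambda_s$ have the same value $\lambda$. Replace $b$ by $b-\lambda a$. Then $b$ vanishes on $E\cup\bar T$, and we must show that $b=0$.

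*Step 2.* Let $s,s'$ have two common neighbours $t,t'$. Comparing $st\,|\,s't'$ with $ss'tt'$ gives $b_{ss'}=0$.

*Step 3.* Let $t$ be the only common neighbour of $s,s'$, and choose $t'\in N(s')\setminus\{t\}$. Comparing $st\,|\,s't'$ with $ss't\,|\,t'$ gives $b_{ss'}=0$.

*Step 4.* Let $t,t'$ have no common neighbour. Comparing $t\,|\,t'$ with $tt'$ gives $b_{tt'}=0$.

*Step 5.* Let $s,t'$ be nonadjacent, and choose $t$ by (B2). If $t,t'$ have no common neighbour, compare $st\,|\,t'$ with $stt'$. Otherwise let $s'$ be a common neighbour that does not conflict with $s$, and compare $st\,|\,s't'$ with $ss'tt'$. In both cases the earlier steps leave $b_{st'}=0$.

*Step 6.* Let $s,s'$ have no common neighbour, and choose $t,t'$ by (B3). If $t,t'$ have no common neighbour, compare $st\,|\,s't'$ with $ss'tt'$. Otherwise let $s''$ be a common neighbour that conflicts with neither $s$ nor $s'$, and compare $ss''t\,|\,s't'$ with $ss's''tt'$. In both cases $b_{ss'}=0$.

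Hence $b=0$, and Lemma 3.1(a) applies. □

**Remark 4.2.** Let $S=\{s_1,\dots,s_p\}$ and $N(s_i)=\{z,t_i,t_{i+1}\}$. Exactly the consecutive nodes of $S$ conflict, so (B1) holds. Condition (B3) is vacuous.

If $t_1,\dots,t_{p+1}$ are distinct, (4.1) is the 2-chorded path inequality of [6] for a path of length $2p$. The graph has surplus two. For nonadjacent $s_i,t_j$, condition (B2) holds with $t=t_i$ if $j>i+1$, and with $t=t_{i+1}$ if $j<i$.

If the indices are taken modulo $p\ge4$, (4.1) is the 2-chorded even wheel inequality. Here (B2) holds with $t=z$, since $s_{j-1}$ and $s_j$ cannot both conflict with $s_i$. To check flexibility, start from the colouring $s_k\mapsto t_k$.

- For $Y=\{z,t_i\}$ and $s=s_i$, no change is needed. The case $s=s_{i-1}$ is symmetric.
- For $Y=\{t_i,t_{i+1}\}$ and $s=s_i$, recolour $s_{i+1}$ with $z$.
- For $Y=\{t_i,t_j\}$ with $i,j$ not consecutive, recolour $s_i$ and $s_j$ with $z$.

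Thus Theorem 4.1 contains the facets of [6, Theorems 5.2 and 5.3].

## 5. Facets from 2-chorded triangle-free graphs

Let $H=(V,E)\subseteq K_n$ be triangle-free, and let $\bar E$ be its set of 2-chords. The *2-chorded graph inequality* of $H$ is
$$x(E)-x(\bar E)\le\nu(H). \tag{5.1}$$
For a complete bipartite graph this is the 2-partition inequality. For a cycle of length at least five it is the 2-chorded cycle inequality.

For factor-critical $H$ we define an auxiliary graph $R(H)$ whose nodes are the remote pairs of $H$. Let $cd\in E$, and let $u$ be remote from both $c$ and $d$. The pairs $uc$ and $ud$ are adjacent in $R(H)$ if some node $v\in\{u\}\cup N(u)$ is remote from both $c$ and $d$, and $H-\{v,c,d\}$ has a perfect matching. We consider two conditions.

- **(F1)** Every 2-chord lies inside a node set $U$ such that $U$ induces a path on three nodes or a 4-cycle, and $H-U$ has a matching that misses at most one node.
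- **(F2)** Every component of $R(H)$ contains an odd cycle. This holds vacuously if there is no remote pair.

**Theorem 5.1.** *Inequality (5.1) is valid for $\mathcal P_n$ for every triangle-free graph $H\subseteq K_n$. If $H$ is connected and has at least three nodes, it defines a facet if and only if one of the following holds.*

(a) *$H$ is factor-critical and satisfies* (F1) *and* (F2).

(b) *$H$ is a complete bipartite graph $K_{p,p+1}$.*

(c) *$H$ is bipartite with sides $S,T$ and has surplus two; no two nodes of $S$ have exactly one common neighbour; and whenever $s\in S$ and $t\in T$ are nonadjacent, some node of $N(s)$ has no common neighbour with $t$.*

*These conditions can be tested in polynomial time.*

We use two results of matching theory.

*The Gallai–Edmonds theorem* [10, Section 3.2]. Let $D$ be the set of nodes missed by some maximum matching, $A:=N(D)\setminus D$, and $C:=V\setminus(A\cup D)$. The components of the subgraph induced by $D$ are factor-critical. Every maximum matching contains a perfect matching of $C$, matches all but one node of each of these components within that component, and matches the nodes of $A$ to distinct components. Every nonempty $X\subseteq A$ has neighbours in more than $|X|$ of the components.

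*The Pulleyblank–Edmonds theorem* [13]. If $H$ is 2-connected and factor-critical, then $x(E)\le\frac12(|V|-1)$ defines a facet of the matching polytope of $H$. Equivalently, a vector in $\mathbb R^E$ that has the same sum on all maximum matchings is constant.

**Proof of Theorem 5.1.** Let $a$ be the coefficient vector of (5.1). The *cells* of a matching $M$ are its edges, viewed as two-element sets, and the singletons of the nodes that it misses.

*Part 1: Validity and the space $L$.*

**Claim 1.** Let $P,Q$ be distinct cells of a matching that are not two adjacent single nodes. Then $a[P:Q]\le0$. Equality holds exactly in the following two cases:

- all pairs between $P$ and $Q$ are remote (the *far* case);
- $P\cup Q$ induces a path on three nodes or a 4-cycle (the *near* case).

If equality holds and $|Q|=2$, then $a[\{p\}:Q]=0$ for every $p\in P$.

**Proof.** Let $Q=\{c,d\}$ and $p\in P$. If $p$ is adjacent to $c$, then $pd$ is a 2-chord, because $H$ has no triangle. So $a[\{p\}:Q]=0$ if $p$ has a neighbour in $Q$, and $a[\{p\}:Q]\le0$ otherwise. This gives the inequality and the last assertion. For two nonadjacent single nodes the inequality is clear.

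If no edge joins $P$ and $Q$, equality means that no 2-chord joins them, which is the far case. Otherwise we may assume that $Q=\{c,d\}$ and that $p\in P$ is adjacent to $c$. If $P=\{p\}$, we have a path on three nodes and equality holds. If $P=\{p,p'\}$, then $p'c$ is a 2-chord. So equality holds exactly when $p'd\in E$, that is, for a 4-cycle. This proves Claim 1.

Let $\Pi$ be a partition of $V$. In each class choose an inclusionwise maximal matching of $H$, and let $M$ be their union. Each class is a union of cells of $M$, and two single-node cells in one class are nonadjacent. Summing over the pairs of cells in a common class, Claim 1 gives
$$a[\Pi]=|M|+\sum a[P:Q]\le|M|\le\nu(H). \tag{5.2}$$
So (5.1) is valid.

From now on $H$ is connected and has at least three nodes. Call a pair of cells $P,Q$ of a maximum matching *admissible* if $a[P:Q]=0$. By (5.2), a tight partition arises from a maximum matching by grouping its cells so that any two cells in a group are admissible. Conversely, the cells of a maximum matching form a tight partition, which stays tight when one admissible pair is merged. Therefore
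$$b\in L\iff\begin{cases}b(M)\text{ is the same for all maximum matchings }M,\text{ and}\\ b[P:Q]=0\text{ for all admissible pairs }P,Q.\end{cases} \tag{5.3}$$

Any edge inside a class can be put into the matching $M$ of (5.2). Hence Lemma 3.1(b) yields:

**(N)** If (5.1) defines a facet, then every edge lies in a maximum matching, every 2-chord joins the cells of a near admissible pair, and every remote pair joins the cells of a far admissible pair.

*Part 2: The structure of $H$.*

**Claim 2.** Suppose that (5.1) defines a facet and that $U\subsetneq V$ spans an edge. Then some maximum matching has fewer than $\lfloor|U|/2\rfloor$ edges inside $U$.

**Proof.** Suppose not. Let $b$ agree with $a$ on the pairs inside $U$ and vanish elsewhere. Then $b(M)=\lfloor|U|/2\rfloor$ for every maximum matching $M$.

Let $P,Q$ be admissible cells of $M$. If one of them avoids $U$, then $b[P:Q]=0$. Otherwise one of them, say $Q$, is an edge inside $U$, since the edges of $M$ inside $U$ miss at most one node of $U$. By Claim 1,
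$$b[P:Q]=\sum_{p\in P\cap U}a[\{p\}:Q]=0.$$
Thus $b\in L$. But $b$ equals 1 on an edge inside $U$ and 0 on an edge that leaves $U$, so it is not a multiple of $a$. This proves Claim 2.

**Claim 3.** If (5.1) defines a facet, then $H$ is factor-critical, or is some $K_{p,p+1}$, or is bipartite with surplus two.

**Proof.** If $H$ had a perfect matching, the set $U=V\setminus\{v\}$, for any $v$, would contradict Claim 2. So $C\ne V$ in the Gallai–Edmonds decomposition, and Claim 2 with $U=C$ forces $C=\emptyset$.

Suppose that $H$ is not factor-critical. Then no component of the subgraph induced by $D$ is all of $H$, and by Claim 2 each component is a single node. By (N), no edge lies inside $A$. So $H$ is bipartite with sides $S:=A$ and $T:=D$. Every maximum matching covers $S$, and $|N(X)|\ge|X|+1$ for every nonempty $X\subseteq S$.

If $H$ does not have surplus two, choose a nonempty $X$ with $|N(X)|=|X|+1$. Every maximum matching has $|X|$ edges inside $U=X\cup N(X)$. By Claim 2 we have $U=V$, so $|T|=|S|+1$.

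Put $\sigma_v:=1$ on $T$ and $\sigma_v:=-1$ on $S$. Define $b_{uv}:=\sigma_u\sigma_v$ on remote pairs and $b_{uv}:=0$ elsewhere. A maximum matching has only one single-node cell, so one cell of every admissible pair is an edge, on which $\sigma$ sums to zero. For a far admissible pair this gives
$$b[P:Q]=\Big(\sum_{u\in P}\sigma_u\Big)\Big(\sum_{v\in Q}\sigma_v\Big)=0.$$
The other requirements of (5.3) hold trivially, so $b\in L$. As $b$ vanishes on $E$, it must be zero. Hence $H$ has no remote pair and is complete bipartite. This proves Claim 3.

*Part 3: Bipartite graphs.*

Suppose that $H$ has surplus two and that (5.1) defines a facet. Every maximum matching covers $S$. By (N), a 2-chord inside $S$ joins the cells of a near pair. Both cells are edges, so they form a 4-cycle, and the 2-chord has two common neighbours. Nonadjacent nodes $s\in S$ and $t\in T$ are remote, so they lie in the cells of a far pair. The node matched to $s$ is then remote from $t$. Thus (c) holds.

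Conversely, assume (b) or (c), with $S$ the smaller side. Then $H$ is flexible, $\nu(H)=|S|$ and $\bar E=\bar S\cup\bar T$. So (5.1) coincides with (4.1). Condition (B1) follows from the connectivity of $H$. In case (b), conditions (B2) and (B3) are vacuous. In case (c), the last requirement gives (B2). Applied to $s$ and any neighbour of $s'$, it also gives (B3). By Theorem 4.1 we have a facet.

*Part 4: Factor-critical graphs.*

Let $H$ be factor-critical.

**Claim 4.** Let $P,Q$ be two edges of a maximum matching $M$. After exchanging their names if necessary, there is a node $v\in P$ such that $\{v\}$ and $Q$ are cells of a common maximum matching.

**Proof.** Let $r$ be the node missed by $M$, and let $M'$ be a maximum matching that misses a node of $P$. The symmetric difference of $M$ and $M'$ contains an alternating path that starts at $r$ and ends with the edge $P$. Follow it until one of the edges $P,Q$ has been traversed for the first time. Call that edge $P$, and let $v$ be the node reached. Switching $M$ along this initial segment gives a maximum matching that misses $v$ and still contains $Q$. This proves Claim 4.

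**Claim 5.** A vector $b$ that vanishes on $E\cup\bar E$ lies in $L$ if and only if $b_{uc}+b_{ud}=0$ for every edge $\{uc,ud\}$ of $R(H)$.

**Proof.** By (5.3), $b\in L$ means that $b[P:Q]=0$ for all far admissible pairs.

Assume this, and consider an edge $\{uc,ud\}$ of $R(H)$ together with the node $v$ of its definition. Some maximum matching misses $v$ and contains $cd$, so $b_{vc}+b_{vd}=0$. If $u=v$ we are done. Otherwise replace the matching edge at $u$ by $uv$. Then $\{u,v\}$ and $\{c,d\}$ form a far admissible pair. Subtracting the two equations gives $b_{uc}+b_{ud}=0$.

Conversely, assume the equations of $R(H)$, and let $P,Q$ be a far admissible pair. At most one of them is a single node. Using Claim 4 when both are edges, we may assume that $Q=\{c,d\}$ and that $H-\{v,c,d\}$ has a perfect matching for some $v\in P$. Then $\{uc,ud\}$ is an edge of $R(H)$ for every $u\in P$, so $b[P:Q]=0$. This proves Claim 5.

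The system in Claim 5 has a nonzero solution exactly when some component of $R(H)$ is bipartite. Such a solution is not a multiple of $a$, so (F2) is necessary for a facet. By (N), so is (F1).

Now assume (F1) and (F2). We first show that $H$ is 2-connected. Suppose that $v$ is a cut node, with neighbours $u,w$ in different components of $H-v$. These components have even order, so $H-\{u,v,w\}$ has an odd component and no perfect matching. Since $v$ is the only common neighbour of $u$ and $w$, the 2-chord $uw$ violates (F1).

Let $b\in L$. By (5.3) and the Pulleyblank–Edmonds theorem, $b$ is constant on $E$. Subtracting a multiple of $a$, we may assume that $b$ vanishes on $E$. Take a 2-chord and a set $U$ as in (F1). Then $U=P\cup Q$ for a near admissible pair $P,Q$.

- If $U$ induces a path, $b[P:Q]=0$ says that $b$ vanishes on the 2-chord.
- If $U$ induces a 4-cycle, Claim 4 provides a near admissible pair $\{v\},Q$ with $v\in P$. Its equation shows that $b$ vanishes on one diagonal. Then $b[P:Q]=0$ shows that $b$ vanishes on the other.

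So $b$ vanishes on $\bar E$. By Claim 5 and (F2), $b=0$. Hence (5.1) defines a facet.

Together with Claim 3 and Part 3, this proves the characterization. Finally, factor-criticality, surplus two, (F1) and the graph $R(H)$ are determined by $O(|V|^4)$ maximum matching computations. The remaining tests are elementary. □

For complete bipartite graphs, Theorem 5.1 gives [6, Theorem 4.1]. An even cycle satisfies none of (a)–(c). The odd cycles of [6, Theorem 5.1] are the simplest case of the next result; compare [9, 12].

**Corollary 5.2.** *Let $k\ge5$ be odd. Let $H$ consist of disjoint nonempty stable sets $V_i$, $i\in\mathbb Z_k$, and all edges between $V_i$ and $V_{i+1}$. Then (5.1) defines a facet if and only if all the numbers*
$$d_i:=\sum_{j=0}^{k-1}(-1)^j|V_{i-j}|$$
*are odd and positive.*

**Proof.** First let $H$ be the cycle on $\mathbb Z_k$. It is factor-critical and satisfies (F1). For $k=5$ there is no remote pair. For $k\ge7$ and $3\le j\le k-4$, the pairs $\{i,i+j\}$ and $\{i,i+j+1\}$ are adjacent in $R(H)$: take $v=i$ if $j$ is odd and $v=i+1$ if $j$ is even. This gives a walk of odd length $k-6$ from $\{i,i+3\}$ to $\{i-3,i\}$, and every remote pair lies on such a walk. Concatenating $k$ of these walks gives a closed walk of odd length. So (F2) holds.

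In general, the system $\mu_{i-1}+\mu_i=|V_i|$ has the unique solution $\mu_i=d_i/2$. So a graph of the given form, with empty sets allowed, has a perfect matching exactly when all $d_i$ are even and nonnegative. If (5.1) defines a facet, then $H$, which is not bipartite, is factor-critical. Deleting a node of $V_i$ lowers $d_i$ by one, so $d_i$ is odd and positive.

Conversely, assume the condition. Let $Z$ be any cycle with one node in each $V_i$. Deleting its nodes lowers every $d_i$ by one, so $H-Z$ has a perfect matching. Hence $H$ is factor-critical. Distances in $Z$ and in $H$ agree, so $R(Z)\subseteq R(H)$. Every pair of nodes from different sets $V_i$ lies on such a cycle. This gives (F2), and it gives (F1) for the 2-chords between different sets.

For $u,w\in V_i$, choose $Z$ through $u$. Let $v$ be the node matched to $w$ in a perfect matching of $H-Z$. Then $\{u,v,w\}$ is a set as required in (F1). □

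**Corollary 5.3.** *Let $H$ be a triangle-free graph with at least five nodes that has diameter two or girth at least seven. Suppose that $H$ is 3-factor-critical, or that it is connected, vertex-transitive and of odd order. Then (5.1) defines a facet.*

**Proof.** Zhang and Sun [14] proved that a connected vertex-transitive graph of odd order at least five is either a cycle or 3-factor-critical. By Corollary 5.2 we may therefore assume that $H$ is 3-factor-critical. Then (F1) holds, and remote pairs $uc,ud$ are adjacent in $R(H)$ whenever $cd\in E$. For diameter two there is nothing more to prove.

Let the girth be at least seven, and let $Z$ be a shortest odd cycle. Distances in $Z$ and $H$ agree, so $R(Z)\subseteq R(H)$. As $Z$ satisfies (F2), it suffices to connect every remote pair of $H$ to a remote pair of $Z$. Moving one node of the pair towards the other, we reach the pair of ends of a path $P$ of length three.

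We now shift this path, in the manner of Tutte's shunting of arcs (see [5, Chapter 4]). If $p_0p_1p_2p_3p_4$ is a walk that never immediately reverses an edge, then $p_0p_3$, $p_0p_4$ and $p_1p_4$ are remote by the girth assumption. They form a path in $R(H)$. So along any such walk, all pairs $p_ip_{i+3}$ lie in one component of $R(H)$.

Take a shortest path $Q$ from $P$ to $Z$, possibly of length zero, and let $q$ be its node on $P$. Since all degrees are at least two, $P$ extends in both directions without reversals. Hence we can shift $P$ to a path that ends at $q$ and whose last edge belongs to $P$. Continue along $Q$, and then around $Z$ in a direction that does not reverse the last edge. We arrive at a remote pair of $Z$. □

For example, the graph on $\mathbb Z_{13}$ with differences $\pm1,\pm5$ is triangle-free and has diameter two. Hence
$$\sum_{i\in\mathbb Z_{13}}\big(x_{i,i+1}+x_{i,i+5}-x_{i,i+2}-x_{i,i+3}-x_{i,i+4}-x_{i,i+6}\big)\le6$$
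defines a facet of $\mathcal P_n$ for all $n\ge13$.

**Corollary 5.4.** *At least $2^{n^2/8-O(n)}$ facets of $\mathcal P_n$ are defined by inequalities (5.1).*

**Proof.** Take any bipartite graph with sides $S\neq\emptyset$ and $T_0$ in which no node of $T_0$ is isolated. Add two nodes adjacent to all of $S$, and attach a new leaf to each node of $S$. The result is connected and has surplus two, and any two nodes of $S$ conflict. If $s$ and $t$ are nonadjacent, the leaf at $s$ has no common neighbour with $t$. So Theorem 5.1(c) holds. With $|S|=m=\lfloor n/4\rfloor$ and $|T_0|=n-2m-2$, we obtain $(2^m-1)^{n-2m-2}$ different facets. □

For comparison, the four classes of [6] and the $q$-chorded cycles of [8] together contain $2^{O(n\log n)}$ inequalities. Our last result shows that, for two large families of graphs, no other choice of the coefficients $-1$ can give a facet.

**Corollary 5.5.** *Let $c^{\mathrm T}x\le\gamma$ define a facet of $\mathcal P_n$, with all coefficients in $\{0,\pm1\}$. Let $H$ be the graph formed by the pairs with coefficient $1$, and suppose that $\gamma=\nu(H)$.*

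(a) *If $H$ is 3-factor-critical, then $H$ is triangle-free and the inequality is (5.1).*

(b) *If $H$ is connected and bipartite with surplus two, then the inequality is (4.1).*

**Proof.** In (a), any three nodes of $H$ can be taken as a class, with the other nodes of $H$ matched in pairs. So the three nodes have $c$-weight at most 1. This excludes triangles and forces $c=-1$ on the 2-chords.

In (b), $S$ can be matched while avoiding any two nodes $t,t'\in T$. Hence $c[\{s,t,t'\}]\le1$ and $c[\{s,s',t,t'\}]\le2$ for all $s,s'\in S$. This forces $c=-1$ on $\bar T$, and then on $\bar S$.

In both cases the inequality is the sum of the stated one and some constraints $-x_e\le0$. If such a constraint occurred, $x_e$ would vanish on the facet, contrary to Lemma 3.1(b). □

## 6. Final remarks

Theorem 5.1 needs no hypothesis on $H$ beyond being connected, triangle-free and of order at least three. Theorem 4.1 is less complete. For bipartite graphs that are not flexible, we have proved only that (B1)–(B3) are necessary. The tight partitions of (4.1) are governed by list colourings rather than matchings, and we do not know a characterization for all bipartite graphs.

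The $q$-chorded cycle facets with $q>2$ and the clique-web facets are in general not of the form (4.1) or (5.1). It would be interesting to find a common extension of Theorem 5.1 and the theorem of [8].

Finally, the polynomial test in Theorem 5.1 concerns a given graph $H$. We have not addressed the problem of finding a violated inequality in either class.

## References

[1] B. Andres, S. Di Gregorio, J. Irmai and J.-H. Lange, "A polyhedral study of lifted multicuts," *Discrete Optimization* 47 (2023) 100757.

[2] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten and F.C.R. Spieksma, "Lifting theorems and facet characterization for a class of clique partitioning inequalities," *Operations Research Letters* 24 (1999) 235–243.

[3] S. Chopra and M.R. Rao, "Facets of the $k$-partition polytope," *Discrete Applied Mathematics* 61 (1995) 27–48.

[4] M. Deza, M. Grötschel and M. Laurent, "Clique-web facets for multicut polytopes," *Mathematics of Operations Research* 17 (1992) 981–1000.

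[5] C. Godsil and G. Royle, *Algebraic Graph Theory* (Springer, New York, 2001).

[6] M. Grötschel and Y. Wakabayashi, "Facets of the clique partitioning polytope," *Mathematical Programming* 47 (1990) 367–387.

[7] M. Grötschel and Y. Wakabayashi, "Composition of facets of the clique partitioning polytope," in: R. Bodendiek and R. Henn, eds., *Topics in Combinatorics and Graph Theory* (Physica-Verlag, Heidelberg, 1990) 271–284.

[8] J. Irmai, L.F. Naumann and B. Andres, "Chorded cycle facets of the clique partitioning polytope," arXiv:2411.03407.

[9] A.N. Letchford and M.M. Sørensen, "New facets of the clique partitioning polytope," *Operations Research Letters* (2025).

[10] L. Lovász and M.D. Plummer, *Matching Theory* (North-Holland, Amsterdam, 1986).

[11] R. Müller and A.S. Schulz, "Transitive packing: a unifying concept in combinatorial optimization," *SIAM Journal on Optimization* 13 (2002) 335–367.

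[12] M. Oosten, J.H.G.C. Rutten and F.C.R. Spieksma, "The clique partitioning problem: facets and patching facets," *Networks* 38 (2001) 209–226.

[13] W.R. Pulleyblank and J. Edmonds, "Facets of 1-matching polyhedra," in: *Hypergraph Seminar*, Lecture Notes in Mathematics 411 (Springer, Berlin, 1974) 214–242.

[14] H. Zhang and W. Sun, "3-Factor-criticality of vertex-transitive graphs," arXiv:1212.3940.
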